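# ON THE PRICE OF PARAMETRIC EFFICIENCY IN LOCAL LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A local likelihood density estimator is meant to match maximum likelihood when its parametric model is right, and a well-tuned smoother when it is wrong. We determine how far a data-driven bandwidth can do both. Densities are bounded with light tails, and the loss is Kullback–Leibler on a compact box where the density is bounded away from zero. We treat the Gaussian-kernel log-quadratic estimator in any dimension, without smoothness assumptions, and regular univariate members of the Eguchi–Copas class.

First, likelihood cross-validation over bandwidths from a negative power of $n$ up to $h=\infty$ satisfies an oracle inequality with leading constant arbitrarily near one, and has risk $O(1/n)$ under the model. Second, let the bandwidths lie in the grid $\{\infty,1,\frac12,\frac13,\dots\}$, and let the equivalent kernel have Fourier transform in $[0,1]$. Consider all estimators whose risk near a model density exceeds that of maximum likelihood by at most $\varepsilon/n$. Their smallest worst-case regret, against $1+\delta$ times the risk of the best bandwidth, is asymptotic to $\log(1/\varepsilon)/(\tau_Kn)$ as $n\to\infty$, $\varepsilon\to0$ and $\delta\to0$ in turn. The constant $\tau_K<1$ depends only on the equivalent kernel. Cross-validation with a threshold attains the bound.

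*AMS 2000 subject classifications.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Cross-validation, equivalent kernel, minimax regret, oracle inequality, semiparametric density estimation.

## 1. Introduction

The local likelihood estimators of Copas (1995), Hjort and Jones (1996) and Loader (1996) fit a parametric family $f(\cdot,\theta)$ to the data near each point $x$. At bandwidth $h=\infty$ they reduce to maximum likelihood, and for small $h$ they behave like kernel estimators. Their appeal is that one method might be efficient under the model and still estimate well when the model fails. Since it is not known which case holds, this depends on choosing $h$ from the data.

Eguchi and Copas (1998) placed these methods in a class indexed by a function $\xi$. They studied it for large $h$ and densities close to the model; see also Park, Lee, Kim, Park and Eguchi (2006). Park, Kim and Jones (2002) supplied the small $h$ theory. Both theories concern deterministic bandwidths. In their Section 4.2, Park, Kim and Jones leave open the sampling properties for stochastic $h$, and ask which kind of asymptotics should guide bandwidth choice.

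This paper takes up these questions for the following rule: keep the maximum likelihood estimator unless some bandwidth improves the cross-validated log likelihood by more than $\lambda$, and otherwise use the cross-validated bandwidth. Under the conditions of Section 2, the threshold adds essentially $\lambda/n$ to the oracle inequality for cross-validation. Under the model, the excess risk over maximum likelihood is asymptotically at most $C_\tau e^{-\tau\lambda}/n$ for every $\tau<\tau_K$. When the Fourier transform $a$ of the equivalent kernel lies in $[0,1]$, $\tau_K$ is the root in $(0,1)$ of

$$
\int\big[\log\{1-\tau(2a(\omega)-a(\omega)^2)\}+2\tau a(\omega)\big]\,d\omega=0. \tag{1.1}
$$

Our main result is that, for such kernels and a grid of bandwidths, no estimator of any kind achieves a better rate of exchange between these two costs.

Asymptotic optimality of cross-validated kernel estimators goes back to Stone (1984) and, for likelihood cross-validation, Marron (1985). Oracle inequalities for linear density estimators are given by Dalelane (2005) and Celisse (2014), and Kneip (1994) obtained a parametric remainder for ordered linear smoothers. Local likelihood estimators are nonlinear, and their linearizations need not be ordered or self-adjoint.

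The problem of minimizing maximum risk subject to doing well at a submodel is that of Bickel (1983, 1984). In our units, his answer for a single normal mean corresponds to $\tau=1$. Related results are in Brown and Low (1996), Yang (2005), van der Pas and Grünwald (2018) and Armstrong, Kline and Sun (2024). We know of no earlier exact constant for this problem when the benchmark is the best bandwidth.

Our threshold statistic is a relative of the tests of Eubank and Hart (1992) and Hart and Choi (2017). The function $2a-a^2$ also appears in Fan, Zhang and Zhang (2001). For projection estimators, (1.1) becomes the Cramér equation of the random walk behind Akaike's criterion [Woodroofe (1982)].

Section 2 defines the estimators and the selector. Section 3 contains the results, and Section 4 discusses their meaning and limits. The longer proofs are in the Appendix.

## 2. A class of estimators and selectors

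Let $X_1,\dots,X_n$ be a sample from a distribution $P$ with density $f$ on $\mathbb R^d$. Write $P_n$ for the empirical distribution, $P_\theta$ for the model with $\theta\in\mathbb R^p$, and $Qg=\int g\,dQ$. Fix a compact box $I$ with nonempty interior, an open set $I^+\supset I$ and a constant $M$. All true densities are assumed to satisfy

$$
\sup f\le M,\qquad \inf_{I^+}f\ge 1/M,\qquad \int\exp(|y|^{1/M})f(y)\,dy\le M. \tag{2.1}
$$

For $x\in I$ put $K_h(y)=K((y-x)/h)$ and $z_\theta=P_\theta K_h$. Following Park, Kim and Jones (2002), take $\xi(y,z)=\beta(z)+\gamma(z)y/z$ with $\gamma=1-\beta$. The Eguchi–Copas estimating function is then the gradient of $P_n\ell(\cdot,\theta)$, where

$$
\ell(y,\theta)=K_h(y)\log f(y,\theta)-\bar\beta(z_\theta)-K_h(y)\bar\gamma(z_\theta),
\qquad \bar\beta'=\beta,\quad \bar\gamma'(z)=\gamma(z)/z .
$$

At $h=\infty$ we take $\ell=\log f(y,\theta)$. The U-, C- and L-versions have $\beta(z)=1$, $1/(1-z)$ and $1-z$, respectively. For a distribution $Q$, let $f_h^Q(x)$ be $f(x,\theta)$ evaluated at a maximizer of $Q\ell(\cdot,\theta)$. Direct calculation gives

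$$
P_\vartheta\{\ell(\cdot,\vartheta)-\ell(\cdot,\theta)\}
=P_\vartheta\Big\{K_h\log\frac{f(\cdot,\vartheta)/z_\vartheta}{f(\cdot,\theta)/z_\theta}\Big\}
+\int_{z_\vartheta}^{z_\theta}\beta(t)\Big(1-\frac{z_\vartheta}t\Big)dt. \tag{2.2}
$$

Both terms are nonnegative when $\beta>0$. We work in either of two settings, each with a class $\mathcal F$ of true densities. In both, $f_h^{P_\theta}=f(\cdot,\theta)$ on $I$ for every $h$.

*The normal setting* (N). Here $d$ is arbitrary, the model is the multivariate normal family, and $K(v)=e^{-\pi|v|^2}$. We use the U-version with the normalizing constant left free, which is Loader's log-quadratic estimator. Explicitly,

$$
f_h^Q(x)=(QK_h)\,\varphi_\Sigma(x-\mu), \tag{2.3}
$$

where $\mu$ and $\Sigma$ are the mean and covariance of the distribution $K_h\,dQ/QK_h$, and $\varphi_\Sigma$ is the $N(0,\Sigma)$ density. The class $\mathcal F$ consists of all densities satisfying (2.1).

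*The general setting* (G). Here $d=1$. The kernel is an even Schwartz function with values in $[0,1]$, $\int K=K(0)=1$ and $K''(0)<0$. The function $\beta$ is either $1/(1-z)$, or smooth on $[0,1]$ and positive on $[0,1)$.

The parameter set $\Theta$ is compact and convex with nonempty interior, and each $f(\cdot,\theta)$ satisfies (2.1). The function $\log f(y,\theta)$ is smooth for $y\in\mathbb R$ and $\theta$ near $\Theta$, and it and each of its derivatives are bounded by polynomials in $y$. Let

$$
\Upsilon(x,\theta)=\big(\partial_x^k\log f(x,\theta)/k!\big)_{0\le k<p}.
$$

For each $x\in I$, the map $\Upsilon(x,\cdot)$ is one-to-one on $\Theta$ with nonsingular derivative.

The class $\mathcal F$ is closed under weak convergence. Its members satisfy (2.1), and on $I^+$ their derivatives of orders $0,\dots,p-1$ are bounded by $M$ and $M$-Lipschitz. For each $f\in\mathcal F$ and $x\in I$ we require:

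(i) the first $p$ Taylor coefficients of $\log f$ at $x$ equal $\Upsilon(x,\vartheta)$ for some $\vartheta$ interior to $\Theta$;

(ii) for each $h\in(0,\infty]$, $P\ell(\cdot,\theta)$ has a unique maximizer, which is interior and has nonsingular Hessian.

These are versions, for all $h$, of the uniqueness and linear independence conditions of Park, Kim and Jones (2002).

In both settings we fix a model density $f_0=f(\cdot,\theta_0)$ that is an *inner point* of $\mathcal F$. This means that

$$
f_{n,t,g}=f(\cdot,\theta_0+t/\sqrt n)+f_0\,g/\sqrt n
$$

belongs to $\mathcal F$ for all large $n$, whenever $t\in\mathbb R^p$ and $g$ is smooth, supported in $I$, with $\int gf_0=0$. Under (N) it suffices that $f_0$ satisfy (2.1) strictly.

Under (G), a suitable class exists around every interior $\theta_0$. Take $M$ large, and let $\mathcal F$ consist of the densities obeying the stated bounds in a small closed weak neighborhood of $f_0$. Then (i) follows from the inverse function theorem. The proof of Lemma 1 shows that (i) implies (ii) for small $h$. For the other $h$, (ii) holds at $f_0$ by (2.2) and the assumption on $\Upsilon$, and persists nearby by compactness.

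Let $\hat f_h$ be $f_h^{P_n}$ truncated to $[1/n,n]$, and set equal to 1 where undefined. Define $\hat f_{h,-i}$ in the same way without $X_i$. The loss and the cross-validation criterion are

$$
L(f,g)=\int_I\{f\log(f/g)-f+g\},\qquad
CV(h)=\int_I\hat f_h-\frac1n\sum_{i:X_i\in I}\log\hat f_{h,-i}(X_i).
$$

Write $\hat L(h)=L(f,\hat f_h)$.

Let $H$ be either the continuum $(0,\infty]$ or the grid $\{\infty,1,\frac12,\frac13,\dots\}$. Fix $\kappa\in(0,1)$ and put

$$
H_n=\{h\in H:h\ge n^{-(1-\kappa)/d'}\},
$$

where $d'=d$ under (N) and $d'=2p-1$ under (G). For small $\kappa$ this range includes the usual optimal orders of $h$. Let $\hat h$ minimize $CV$ over $H_n$ to within $n^{-2}$. For $\lambda\ge0$ define

$$
T_n=n\Big\{CV(\infty)-\inf_{H_n}CV\Big\},\qquad
\hat h_\lambda=\begin{cases}\infty,&T_n\le\lambda,\\ \hat h,&T_n>\lambda.\end{cases}
$$

The choice $\lambda=0$ is ordinary likelihood cross-validation.

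## 3. Theoretical properties

Throughout, (N) or (G) is in force. Constants $c,C>0$ may change from line to line and do not depend on $n$, $h$, $x$ or $f\in\mathcal F$.

### 3.1. Stochastic expansion

We put large and small bandwidths on one scale by writing $s=\log(1+1/h)$, so that $s=0$ is maximum likelihood. For integers $j\ge0$ let $J_j=[j,j+1]$ and $D_j=e^{dj}$. Let $\rho_j=1$ under (N) and $\rho_j=e^{-(p-1)j}$ under (G). Write $\bar f_h=f_h^P$.

Let $m(v)$ be the vector of monomials, beginning with 1, of degree at most 2 under (N) and at most $p-1$ under (G). With $N_0=\int mm^tK$ and $e_0=(1,0,\dots,0)^t$, the equivalent kernel is

$$
K^*(v)=e_0^tN_0^{-1}m(v)K(v).
$$

**LEMMA 1.** *There are $r_0>0$ and $j_0$ with the following property. For each $f\in\mathcal F$, $x\in I$ and $j\ge0$ there are a function $V=V_x$ with values in a separable Hilbert space, and a map $\Phi=\Phi_x$ from the ball of radius $r_0$ in that space into $C^1(J_j)$. The map has $\Phi(0)=0$ and two derivatives bounded by $C$, and:*

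(a) *The function $s\mapsto\log\bar f_h(x)$ has $C^1(J_j)$ norm at most $C$. If $Q$ has all moments and $\|(Q-P)V\|\le r_0\rho_j$, then*

$$
\log f_h^Q(x)=\log\bar f_h(x)+\rho_j\Phi\{(Q-P)V/\rho_j\}(s),\qquad s\in J_j .
$$

(b) *$\|V(y)\|\le CD_j(1+e^j|y-x|)^{-d-1}$ if $j\ge j_0$, and $\|V(y)\|\le C(1+|y|)^C$ if $j<j_0$.*

(c) *The influence function $k_s(x,y)=[\Phi'(0)\{V(y)-PV\}](s)$ satisfies $\operatorname{var}k_s(x,X_1)\ge cD_j-C$.*

(d) *If $f=f_0$ then, uniformly in $x\in I$ and $y$ as $h\to0$,*

$$
k_s(x,y)=\frac{K^*((y-x)/h)}{h^df_0(x)}+O\big\{h^{1-d}(1+|y-x|/h)^{-d-1}+1\big\}.
$$

Functions of $x\in I$ are extended by zero outside $I$, and their norms and inner products are those of $L^2(P)$. Put

$$
b_s=\log(\bar f_h/f),\qquad r(s)=\|b_s\|^2+e^{ds}/n,\qquad CV_*=\int_If-P_n(1_I\log f).
$$

Let $\Delta(f)$ be the Hellinger distance from $f$ to the set of model densities in $\mathcal F$. Set $\chi_n(f)=\log\{e+n\Delta(f)^2\}$ for the continuum, and $\chi_n(f)=1$ for the grid.

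**PROPOSITION 1.** *For each $\delta>0$ there is a nonnegative random variable $Y=Y'+Y''$, with $\|Y'\|_{L^q}\le C_{q,\delta}\chi_n(f)$ for every $q<\infty$ and $\sup_{f\in\mathcal F}E|Y''|\to0$, such that for large $n$ and all $h\in H_n$,*

$$
|CV(h)-CV_*-\hat L(h)|\le\delta\hat L(h)+Y/n,\qquad r(s)\le C\{\hat L(h)+Y/n\}. \tag{3.1}
$$

*Moreover,*

$$
\|\hat L(h)\|_{L^q}\le C_qr(s),\qquad \|b_s\|\le Ce^{Cs}\Delta(f). \tag{3.2}
$$

Both results are proved in the Appendix.

### 3.2. Risk for stochastic $h$

By construction, $CV(\hat h_\lambda)\le CV(h)+\lambda/n+n^{-2}$ for every $h\in H_n$. Hence (3.1) gives

$$
(1-\delta)\hat L(\hat h_\lambda)\le(1+\delta)\inf_{H_n}\hat L+(\lambda+2Y)/n+n^{-2}. \tag{3.3}
$$

Taking expectations and renaming $\delta$ proves our first theorem.

**THEOREM 1.** *Assume* (N) *or* (G), *and let $H$ be the continuum or the grid. For every $\delta>0$, all large $n$, all $\lambda\ge0$ and all $f\in\mathcal F$,*

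$$
E\hat L(\hat h_\lambda)\le(1+\delta)\Big\{E\inf_{h\in H_n}\hat L(h)+\frac\lambda n\Big\}+\frac{C_\delta\,\chi_n(f)}n .
$$

Comparison with $h=\infty$, using (3.2), gives the first part of the following corollary. The second part is immediate.

**COROLLARY 1.** *Under the same conditions, if $\lambda$ is fixed and $\Delta(f)=O(n^{-1/2})$, then $E\hat L(\hat h_\lambda)=O(1/n)$. If $\lambda=O(\log n)$ and $n\inf_{H_n}E\hat L/\log n\to\infty$, then*

$$
\limsup_n E\hat L(\hat h_\lambda)\big/\inf_{H_n}E\hat L\le1 .
$$

### 3.3. Behavior under the model

For any sequence of nonnegative estimators $\tilde f$, define its excess risk at the model by

$$
\operatorname{Exc}(\tilde f)=\sup_{t\in\mathbb R^p}\limsup_{n\to\infty}\ nE\{L(f,\tilde f)-L(f,\hat f_\infty)\},\qquad f=f_{n,t,0}.
$$

The supremum over $t$ rules out gains from superefficiency.

Work in $L^2(f_0)$, and let $\mathcal T$ be the span of the scores at $\theta_0$. Let $\Pi_{\mathcal T}$ and $\Pi$ be the projections onto $\mathcal T$ and onto the functions of mean zero. Define

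$$
S_sg(x)=\int k_s(x,y)g(y)f_0(y)\,dy .
$$

Then $S_s1=0$. Differentiating Lemma 1(a) along $Q=P_\theta$ shows that $S_sv=1_Iv$ for $v\in\mathcal T$. The influence function of maximum likelihood gives $S_0=1_I\Pi_{\mathcal T}$. Put $\Xi_s=1_I\Pi-S_s$ and

$$
W_s=\Pi S_s+S_s^*\Pi-S_s^*S_s=\Pi1_I\Pi-\Xi_s^*\Xi_s,\qquad A_s=W_s-W_0 .
$$

Since $\Xi_0$ is a contraction and every $\Xi_s$ vanishes on $\mathcal T$,

$$
A_s=\Xi_0^*\Xi_0-\Xi_s^*\Xi_s\le\mathrm{Id},\qquad A_s\mathcal T=\{0\}. \tag{3.4}
$$

Let $\mathbb Z$ be the isonormal Gaussian process on $L^2(f_0)$. For a self-adjoint Hilbert–Schmidt operator $A$ with eigenvalues $\mu_i$ and orthonormal eigenfunctions $g_i$, write $\mathcal Q(A)=\sum\mu_i\{\mathbb Z(g_i)^2-1\}$. Define

$$
T(s)=\tfrac12\big\{\mathcal Q(A_s)-\|S_s\|_{HS}^2+\|S_0\|_{HS}^2\big\},\qquad T=\sup_{h\in H}T(s).
$$

Finally, let $a(\omega)=\int e^{i\omega^tv}K^*(v)\,dv$, which is real, and put $w=2a-a^2\le1$. Set

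$$
\Lambda(\tau)=\int\{-\tfrac12\log(1-\tau w)-\tau a\}\,d\omega,\qquad
\tau_K=\sup\{\tau\in(0,1):\Lambda(\tau)<0\}.
$$

The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-\frac12\int a^2$. Thus $\tau_K>0$, and $\Lambda<0$ on $(0,\tau_K)$.

**THEOREM 2.** *Assume* (N) *or* (G), *and let $H$ be the continuum or the grid. Under $f_{n,t,0}$, for any $t$, $T_n$ converges in law to $T$. For every $\tau\in(0,\tau_K)$ we have $Ee^{\tau T}<\infty$ and*

$$
\operatorname{Exc}(\hat f_{\hat h_\lambda})\le C_\tau e^{-\tau\lambda},\qquad\lambda\ge0 .
$$

*If $\lambda=\lambda_n\to\infty$, then $\hat h_\lambda=\infty$ with probability tending to one under $f_{n,t,0}$, and $\operatorname{Exc}(\hat f_{\hat h_\lambda})\le0$.*

The proof is deferred to the Appendix. With $\lambda_n=\log n$, the same estimator is therefore efficient at the model and asymptotically optimal in the nonparametric case of Corollary 1. The next result shows what this costs in between.

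### 3.4. The price of efficiency

For $\delta>0$ define the regret of an estimator, and the least regret compatible with excess risk $\varepsilon$, by

$$
\operatorname{Reg}_\delta(\tilde f)=\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\ n\Big\{EL(f,\tilde f)-(1+\delta)\inf_{h\in H_n}E\hat L(h)\Big\},
$$

$$
\mathcal R_\delta(\varepsilon)=\inf\{\operatorname{Reg}_\delta(\tilde f):\operatorname{Exc}(\tilde f)\le\varepsilon\}.
$$

The infimum is over all estimators. They need not be local likelihood estimators, and they may use knowledge of $f_0$.

We now assume $0\le a\le1$, which is Cline's (1988) condition for admissibility of the kernel $K^*$. Then $\Lambda(1-)=\int\{-\log(1-a)-a\}>0$, so $\tau_K$ is the unique root of (1.1) in $(0,1)$.

The assumption holds for the Gaussian kernel, and hence always under (N). Indeed, in that case $a=e^{-u}\sum_{i\le l}u^i/i!$, where $u=|\omega|^2/(4\pi)$ and $l$ is the integer part of half the degree of $m$. Under (G) with $p\le2$, it holds for every positive definite $K$.

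**THEOREM 3.** *Assume* (N) *or* (G), *let $H$ be the grid, and suppose $0\le a\le1$. There is a constant $C_K$, depending only on $K^*$, such that for every $\delta>0$,*

$$
\frac1{\tau_K}-C_K\delta\le\liminf_{\varepsilon\to0}\frac{\mathcal R_\delta(\varepsilon)}{\log(1/\varepsilon)}
\le\limsup_{\varepsilon\to0}\frac{\mathcal R_\delta(\varepsilon)}{\log(1/\varepsilon)}\le\frac{1+\delta}{\tau_K}.
$$

*The lower bound also holds for the continuum.*

For the upper bound, fix $\tau<\tau_K$ and take $\lambda=\tau^{-1}\log(1/\varepsilon)$. Theorem 2, applied with an exponent between $\tau$ and $\tau_K$, gives excess risk at most $\varepsilon$ once $\varepsilon$ is small. Theorem 1 bounds the regret by $(1+\delta)\lambda+C_\delta$. Now let $\tau\uparrow\tau_K$. The lower bound is proved in the Appendix.

**COROLLARY 2.** *Under the conditions of Theorem 3, an estimator with $\operatorname{Exc}\le0$ has infinite regret for all small $\delta$. In particular, ordinary cross-validation on the grid has the parametric rate under the model but is not efficient there.*

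## 4. Discussion

### 4.1. Large or small $h$?

The least favorable densities in Theorem 3 lie at distance of order $\{\log(1/\varepsilon)/n\}^{1/2}$ from the model, so they are near-parametric. However, their departure from the model oscillates on a scale $h$ with $h^{-d}$ of order $\log(1/\varepsilon)$. Thus, when high efficiency is demanded, the small $h$ asymptotics determine the threshold, even though the purpose of the threshold is to protect $h=\infty$.

### 4.2. Choice of $\xi$ and of the kernel

The model enters $\tau_K$ only through the degree and dimension of $m$, and $\xi$ does not enter at all. The U-, C- and L-versions, each measured against its own best bandwidth, pay the same price. The reason is the cancellation of $\gamma(0)$ that Park, Kim and Jones (2002) found in the asymptotic variance.

For the univariate Gaussian kernel, numerical solution of (1.1) gives $\tau_K\approx0.72$ for $p=1,2$. It gives $\tau_K\approx0.75$ for $p=3,4$ and for the log-quadratic estimator. The corresponding thresholds are about $1.38\log(1/\varepsilon)$ and $1.33\log(1/\varepsilon)$.

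### 4.3. Limits of the results

We say nothing about tail regions where $f$ approaches zero, or about versions with $\beta(0)\le0$, such as the T-version. When $a$ leaves $[0,1]$, the upper bound of Theorem 3 remains valid, but we do not claim that it is sharp. For the continuum, we have not shown that the factor $\chi_n(f)$ can be removed from Theorem 1.

## APPENDIX

**PROOF OF LEMMA 1.** *Setting* (N). Put $v=e^s(y-x)$, so that $K_h(y)=K((1-e^{-s})v)$. Let $V(y)$ be the function

$$
s\mapsto e^{ds}K_h(y)(1,v,vv^t),
$$

regarded as an element of the Sobolev space $H^2(J_j)$. Then (b) holds with $j_0=1$. By (2.3), $\log f^Q_h(x)=\Omega\{QV(s)\}$, where

$$
\Omega(m_0,m_1,m_2)=\log\{m_0\,\varphi_\Sigma(m_1/m_0)\},\qquad \Sigma=m_2/m_0-m_1m_1^t/m_0^2 .
$$

By (2.1), $PV$ is bounded and the moment matrix formed from $PV(s)$ is uniformly positive definite. So (a) holds with $\Phi(Z)=\Omega(PV+Z)-\Omega(PV)$.

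Since $\Omega(um)=\Omega(m)+\log u$, we have $P\{\Phi'(0)V\}=1$. For $j\ge1$, (b) shows that at least half of this integral comes from $|y-x|\le Ce^{-j}$. The Cauchy–Schwarz inequality then gives (c).

At $f_0$ the fit is exact. Differentiating the likelihood equations gives

$$
\Phi'(0)V(y)=e_0^t(PK_hmm^t)^{-1}mK_h(y),
$$

with $m$ evaluated at $(y-x)/h$. Since $PK_hmm^t=h^df_0(x)\{N_0+O(h)\}$, (d) follows.

*Setting* (G). We use the following form of the implicit function theorem. Suppose a criterion in $(s,\alpha)$ is bounded in $C^5$ and has a maximizer $\alpha(s)$, uniformly interior, with uniformly negative definite Hessian. Perturb it by a bounded linear image in $C^5$ of a Hilbert space element $Z$. The gradient along a curve is a twice differentiable map of $(Z,\alpha(\cdot))$ into $C^1(J_j)$, and its derivative in $\alpha(\cdot)$ is boundedly invertible. Hence, for $Z$ in a ball of fixed radius, the unique nearby maximizer is a $C^1(J_j)$-valued function of $Z$ with two bounded derivatives. Below, $V$ takes values in a Sobolev space on $J_j\times\Theta$ that embeds in $C^5$.

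First let $j$ be large. Write $h_0=e^{-j}$, $\rho=\rho_j=h_0^{p-1}$ and $v=(y-x)/h_0$, and let $\vartheta$ be as in (i). The class $\mathcal F$ is weakly compact, and $\vartheta$ is continuous in $(f,x)$, so $\vartheta$ stays away from the boundary of $\Theta$. Define

$$
\alpha_k=h_0^k\{\Upsilon_k(x,\theta)-\Upsilon_k(x,\vartheta)\}/\rho,\qquad 0\le k<p .
$$

Then $|\theta-\vartheta|\le C|\alpha|$ on $\Theta$. On a fixed ball about $\alpha=0$, $\theta$ is a function of $\alpha$ with bounded derivatives. Taylor's theorem gives

$$
\log\frac{f(y,\theta)}{f(y,\vartheta)}=\rho q,\qquad q=\sum_{k<p}\alpha_kv^k+h_0v^p(\theta-\vartheta)^tG(y,\theta),
$$

where $G$ and its derivatives are polynomially bounded. Set

$$
V(y)=h_0^{-1}K_h(y)\big(1,v,\dots,v^{p-1},v^pG(y,\theta)\big).
$$

This satisfies (b). With $Z=(Q-P_\vartheta)V/\rho$,

$$
\frac{Q\{\ell(\cdot,\theta)-\ell(\cdot,\vartheta)\}}{h_0\rho^2}
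=-N+\sum_{k<p}\alpha_kZ_k+h_0(\theta-\vartheta)^tZ_p-\frac{\bar\gamma(z_\theta)-\bar\gamma(z_\vartheta)}\rho Z_0, \tag{A.1}
$$

where $N=N(s,\theta)$ is (2.2) divided by $h_0\rho^2$.

Every $z_\theta$ is of exact order $h_0$, and $\beta(0)>0$. So (2.2) is at least a constant times its value for $\beta\equiv1$, which is $P_\vartheta K_h(e^{\rho q}-1-\rho q)$. Restricting this integral to $|v|\le c$ gives $N\ge c|\alpha|^2$ on all of $\Theta$. Also $|z_\theta-z_\vartheta|\le Ch_0\rho|\alpha|$, so the terms in $Z$ are at most $C|\alpha|\|Z\|$. Every global maximizer of (A.1) therefore has $|\alpha|\le C\|Z\|$.

Since $P_\theta\nabla\ell(\cdot,\theta)=0$, the gradient in $\alpha$ is

$$
\nabla N=\frac1{h_0}\int K_h\Big\{\nabla q-\gamma(z_\theta)\frac{P_\theta K_h\nabla q}{z_\theta}\Big\}\frac{f(y,\theta)-f(y,\vartheta)}\rho\,dy. \tag{A.2}
$$

The last two factors, and their derivatives, are bounded by polynomials in $v$. Thus $N$ is bounded in $C^5$ near $\alpha=0$, as are the coefficients of $Z$ in (A.1). The Hessian of $N$ at zero is bounded below because $N\ge c|\alpha|^2$. The implicit function theorem now gives

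$$
\log f_h^Q(x)=\log f(x,\vartheta)+\rho\alpha_0=\log f(x)+\rho\tilde\Phi(Z)
$$

for a map $\tilde\Phi$ with two bounded derivatives. By (i), $|f(y)-f(y,\vartheta)|\le C|y-x|^p$, so $Z^\circ=(P-P_\vartheta)V/\rho$ has norm $O(h_0)$. Part (a) follows with $\Phi(Z)=\tilde\Phi(Z^\circ+Z)-\tilde\Phi(Z^\circ)$.

At $\alpha=0$, $\nabla q$ equals $m(v)$ up to $h_0$ times a polynomially bounded term. Also $\Phi'(0)-\tilde\Phi'(0)=O(h_0)$. Put $\gamma_0=\gamma(0)<1$ and $\mu=N_0e_0$, and rescale $v$ to $(y-x)/h$. From (A.1) and (A.2),

$$
\Phi'(0)V(y)=\frac{e_0^t(N_0-\gamma_0\mu\mu^t)^{-1}\{m(v)-\gamma_0\mu\}K(v)}{hf(x)}+O\{(1+|v|)^{-2}\}.
$$

As in Park, Kim and Jones (2002), $(N_0-\gamma_0\mu\mu^t)^{-1}=N_0^{-1}+\gamma_0(1-\gamma_0)^{-1}e_0e_0^t$. The numerator is therefore $K^*(v)$. This proves (d), indeed for every $f\in\mathcal F$, and hence (c).

For the finitely many remaining $j$, let $V(y)$ be the function $(s,\theta)\mapsto\ell(y,\theta)$. In the C-version, $\ell=K_h\log f+(1-K_h)\log(1-z_\theta)$, and we first replace $1-z_\theta$ by $h^2(1-z_\theta)$. This does not change the maximizers. Since $K''(0)<0$, the new quantity is positive and smooth in $(1/h,\theta)$ up to $1/h=0$. So (b) holds.

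By (ii) and compactness of $\mathcal F\times I\times J_j$, the maximum of $PV$ is uniformly interior, well separated and nondegenerate. The implicit function theorem gives (a). Part (c) is trivial for bounded $j$. □

**PROOF OF PROPOSITION 1.** Only blocks $J_j$ that meet $H_n$ are considered, and we often drop the index $j$. Put $\eta_j^2=D_j/(n\rho_j^2)$, so that $\sum_j\eta_j^2\le Cn^{-\kappa}$.

Call a process $X(s)$ *negligible* if, for each $\delta>0$, the variable $n\sup_{H_n}\{|X(s)|-\delta r(s)\}_+$ is bounded by some $Y$ of the kind in the proposition. Sums of negligible processes are negligible. For (3.1) it suffices to show that $CV-CV_*-\hat L$ is negligible, and that $(cr-\hat L)_+$ is negligible for some $c>0$.

Let $X_j^*=\sup_{J_j}|X(s)|$. Each of the following bounds implies negligibility:

$$
\|X_j^*\|_{L^q}\le C_qD_j^{1/2}/n\quad\text{for all }q; \tag{A.3}
$$

$$
\|X_j^*\|_{L^2}\le C\eta_jD_j^{1/2}/n; \tag{A.4}
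$$

$$
\|X_j^*\|_{L^q}\le C_q\eta_jD_j/n\quad\text{for all }q. \tag{A.5}
$$

To see this, use $(nX_j^*-\delta D_j)_+\le(nX_j^*)^l/(\delta D_j)^{l-1}$ with $l=3$, $l=2$ and $l$ large, respectively, and sum over $j$. We bound suprema over $J_j$ by the norm of the Hilbert space $H^1(J_j)$.

*Step 1: linearization.* Rosenthal's inequality states that, for independent copies $\zeta_i$ of a centered Hilbert-valued variable and $q\ge2$,

$$
E\Big\|\sum_{i\le n}\zeta_i\Big\|^q\le C_q\{(nE\|\zeta_1\|^2)^{q/2}+nE\|\zeta_1\|^q\}.
$$

By Lemma 1(b), $E\|V\|^q\le C_qD^{q-1}$. Hence $\bar Z_x=(P_n-P)V_x/\rho$ has $L^q$ norm at most $C_q\eta$.

Let $R_x(Z)$ be $\Phi_x(Z)-\Phi_x'(0)Z$ multiplied by a smooth cutoff, equal to one for $\|Z\|\le r_0/2$ and supported in the ball of radius $r_0$. Then $R_x(0)=0$, $R_x'(0)=0$ and $R_x''$ is bounded. Put $\bar k_s(x)=P_nk_s(x,\cdot)$. For large $n$, on the event $\|\bar Z_x\|\le r_0/2$,

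$$
\hat e_s(x):=\log\{\hat f_h(x)/\bar f_h(x)\}=\bar k_s(x)+\rho R_x(\bar Z_x)(s), \tag{A.6}
$$

and $\hat e_s(x)$ is bounded there.

For each $x$, the complementary event has probability $O(n^{-l})$ for every $l$. The same holds for the sample without $X_i$, at $x=X_i$. All quantities involved have moments growing at most polynomially in $n$. By Hölder's inequality, the contributions of these events to the integrals and sums below are $O(n^{-l})$ in every $L^q$. They satisfy (A.3), and we omit them.

Since $\hat L=\int_If(e^{b_s+\hat e_s}-1-b_s-\hat e_s)$, we obtain

$$
c\|b_s+\hat e_s\|^2\le\hat L(h)\le C\|b_s+\hat e_s\|^2. \tag{A.7}
$$

This gives the first part of (3.2).

*Step 2: linear terms.* Let $P_\theta$ be a model member of $\mathcal F$ at Hellinger distance $\Delta'$ from $P$. By Cauchy–Schwarz, $\|(P_\theta-P)V\|\le CD^{1/2}\Delta'$. If this bound is at most $r_0\rho$, apply Lemma 1(a) with $Q=P_\theta$. Otherwise use the $C^1$ bound in Lemma 1(a). In either case $\log\bar f_h(x)-\log f(x,\theta)$ has $C^1(J_j)$ norm at most $CD^{1/2}\Delta'/\rho$. Also $\|1_I\log\{f(\cdot,\theta)/f\}\|\le C\Delta'$. Thus

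$$
\|b_s\|+\sup_x|\partial_sb_s(x)|\le CD^C\Delta(f), \tag{A.8}
$$

which completes (3.2).

We claim that $(P_n-P)b_s$ and $\langle b_s,\bar k_s\rangle$ are negligible. For $j<j_0$ the second is at most $\delta\|b_s\|^2+\|\bar k_s\|^2/\delta$, and $\|\bar k_s\|^2$ satisfies (A.3). In all other cases the process is $(P_n-P)g_s$, with $g_s=b_s$ or $g_s(y)=\langle b_s,k_s(\cdot,y)\rangle$. Lemma 1(b), Schur's test and (A.8) give

$$
|g_s|\le C,\qquad Pg_s^2\le C\|b_s\|^2,\qquad|\partial_sg_s|\le CD^C\Delta(f).
$$

For fixed $s$, Bernstein's inequality gives

$$
\Pr\{|(P_n-P)g_s|>\delta\|b_s\|^2+u/n\}\le2e^{-c_\delta u}. \tag{A.9}
$$

For the continuum, divide $J_j$ into $N_j=\lceil D_j^C\{1+\sqrt n\Delta(f)\}\rceil$ equal cells. Across a cell, $\|b_s\|$ changes by $O(n^{-1/2})$. The oscillation of the process is at most $\int_{\rm cell}|(P_n-P)\partial_sg_s|\,ds$, which has sub-Gaussian norm $O(1/n)$ by Hoeffding's inequality. So (A.9) holds, with other constants, simultaneously over each cell. For the grid, let $N_j\le e^{j+1}$ be the number of grid points in $J_j$. In both cases

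$$
\Pr\big[n\sup\{|(P_n-P)g_s|-\delta r(s)\}>u\big]\le C_\delta\sum_jN_je^{-c_\delta(u+\delta D_j)},
$$

which proves the claim.

*Step 3: quadratic terms.* Let $U_1(s)$ and $U_2(s)$ be the averages, over pairs of distinct observations, of the degenerate kernels

$$
G_1(y,y')=k_s(y,y')-\langle1,k_s(\cdot,y')\rangle,\qquad G_2(y,y')=\langle k_s(\cdot,y),k_s(\cdot,y')\rangle .
$$

For $j\ge j_0$ their $H^1(J_j)$ norms are at most $C\{D(1+e^j|y-y'|)^{-d-1}+1\}$. For $j<j_0$ they are polynomially bounded. So $E\|G\|^q\le C_qD^{q-1}$ for each kernel $G$.

The decoupling inequality [de la Peña and Giné (1999), Theorem 3.1.1] allows the second argument to be taken from an independent sample, at the cost of a constant in each moment. Two applications of Rosenthal's inequality then give

$$
E\Big\|\sum_{i\ne l}G(X_i,X_l)\Big\|^q\le C_q\{n^q(E\|G\|^2)^{q/2}+n^{q/2+1}E\|G\|^q\}\le C_qn^qD^{q/2}.
$$

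Hence $U_1$ and $U_2$ satisfy (A.3), even in $H^1$ norm. The centered diagonal sum $n^{-2}\sum_i\{G_2(X_i,X_i)-EG_2(X_i,X_i)\}$ has $L^q$ norm $O(Dn^{-3/2})$. So $\|\bar k_s\|^2-E\|\bar k_s\|^2$ also satisfies (A.3).

*Step 4: the cross-validation error.* By definition,

$$
CV(h)-CV_*-\hat L(h)=-(P_n-P)b_s-\Big\{\frac1n\sum_i\hat e_{s,-i}(X_i)-P\hat e_s\Big\}. \tag{A.10}
$$

By (A.6), the term in braces equals $U_1+n^{-1}\sum_i\zeta_i+\zeta_0$, where

$$
\zeta_i=\rho\Big\{1_I(X_i)R_{X_i}(\bar Z_{X_i,-i})-\int_IR_x(\bar Z_{x,-i})f(x)\,dx\Big\},
$$

$$
\zeta_0=\rho\int_I\Big\{\frac1n\sum_iR_x(\bar Z_{x,-i})-R_x(\bar Z_x)\Big\}f(x)\,dx .
$$

The average of the $\bar Z_{x,-i}$ is $\bar Z_x$. A second-order Taylor expansion therefore bounds the $L^2$ norm of $\|\zeta_0\|_{H^1}$ by $CD/(\rho n^2)$. So $\zeta_0$ satisfies (A.4).

For the other terms we use a covariance argument familiar from the theory of leave-one-out stability [see Bousquet and Elisseeff (2002)]. Let $E_l$ integrate out $X_l$. Since $E_i\zeta_i=0$, for $i\ne l$ we have

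$$
E\langle\zeta_i,\zeta_l\rangle_{H^1}=E\langle\zeta_i-E_l\zeta_i,\ \zeta_l-E_i\zeta_l\rangle_{H^1}.
$$

Now $E\|\zeta_i\|_{H^1}^2\le C\rho^2\eta^4=C\eta^2D/n$. Also

$$
\|R_x(Z)-R_x(Z')\|\le C(\|Z\|+\|Z'\|)\|Z-Z'\|.
$$

Replacing $X_l$ by an independent copy therefore gives

$$
E\|\zeta_i-E_l\zeta_i\|_{H^1}^2\le C\rho^2\Big\{\frac{\eta^2D}{\rho^2n^2}+\frac{D^3}{\rho^4n^4}\Big\}\le\frac{C\eta^2D}{n^2}.
$$

Thus $E\|n^{-1}\sum\zeta_i\|_{H^1}^2\le C\eta^2D/n^2$, which is (A.4). So (A.10) is negligible.

*Step 5: the lower bound on the loss.* By (A.6) and (A.7),

$$
\hat L(h)\ge c\|b_s+\bar k_s\|^2-C\rho^2\int_I\|\bar Z_x\|^4dx .
$$

The last term satisfies (A.5). By Steps 2 and 3, $\|b_s+\bar k_s\|^2$ differs negligibly from $\|b_s\|^2+E\|\bar k_s\|^2$. By Lemma 1(c), this is at least $cr(s)-C/n$. □

The remaining proofs use a trace formula of the type of Kac, Murdock and Szegő (1953). Put $\nu=|I|/(2\pi h)^d$. For a real even Schwartz function $\psi$ with inverse Fourier transform $\check\psi$, let $C_h(\psi)$ be the operator on $L^2(f_0)$ with kernel

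$$
1_I(x)1_I(y)\,h^{-d}\check\psi((x-y)/h)\,\{f_0(x)f_0(y)\}^{-1/2}.
$$

It is unitarily equivalent to the Fourier multiplier $\psi(h\omega)$ compressed to $I$. If $\psi\ge0$, it is positive with trace $\nu\int\psi$.

**LEMMA 2.** *As $h\to0$ the following hold.*

(a) *For $l\ge2$, $\operatorname{tr}\{C_h(\psi_1)\cdots C_h(\psi_l)\}=\nu\int\psi_1\cdots\psi_l+o(\nu)$.*

(b) *Let $B_h$ be self-adjoint with $\|B_h-C_h(\psi)\|_{HS}^2=o(\nu)$. Let $F(u)=u^2F_1(u)$, where $F_1$ is continuous on a compact interval containing the spectra of the $B_h$ and the range of $\psi$. Then $\operatorname{tr}F(B_h)=\nu\int F(\psi)+o(\nu)$.*

(c) *The operators $S_s$ are uniformly bounded, and $\|S_s\|_{HS}^2=\nu\int a^2+o(\nu)$. Both $\|W_s-C_h(w)\|_{HS}^2$ and $\|A_s-C_h(w)\|_{HS}^2$ are $o(\nu)$.*

**PROOF.** Write the trace in (a) as an integral over $I^l$ and substitute $x_i-x_{i+1}=hv_i$. By dominated convergence, $h^d$ times the trace tends to $|I|(\check\psi_1*\cdots*\check\psi_l)(0)$. This is (a).

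For $F(u)=u^l$ with $l\ge2$, (b) follows from (a) by telescoping and Cauchy–Schwarz. In general, approximate $F_1$ uniformly by polynomials and use $\operatorname{tr}B_h^2=O(\nu)$.

Boundedness of $S_s$ follows from Lemma 1(b) and Schur's test. Lemma 1(d) gives $\|S_s-C_h(a)\|_{HS}^2=O(h^{1-d})=o(\nu)$. Expanding the square and using (a) gives $\|C_h(a)^2-C_h(a^2)\|_{HS}^2=o(\nu)$. Since $\mathrm{Id}-\Pi$ and $W_0$ have finite rank, (c) follows. □

**PROOF OF THEOREM 2.** First let $f=f_0$, so that $b_s=0$. On a fixed range $0\le s\le j$, (A.6), (A.10) and Steps 3 and 4 give, uniformly in $s$,

$$
n\{CV(h)-CV_*\}=\tfrac12\|S_s\|_{HS}^2-\tfrac12n\{2U_1(s)-U_2(s)\}+o_p(1).
$$

The symmetrized kernel of $2U_1-U_2$ is that of $W_s$. For degenerate symmetric square integrable kernels, $n$ times the $U$-statistics converge jointly to the corresponding $\mathcal Q(\cdot)$, and jointly with normalized sums [van der Vaart (1998), Section 12.3]. The $H^1$ bounds of Step 3 give tightness in $C[0,j]$. So $n\{CV(\infty)-CV(h)\}$ converges to $T(s)$ in $C[0,j]$.

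By (3.1), $n\{CV(h)-CV_*\}\ge ce^{ds}-CY$ throughout $H_n$, with $Y=O_p(1)$. Hence the limiting probability that values $s>j$ affect $T_n$ tends to zero as $j\to\infty$. This proves $T_n\to T$ in law under $f_0$. By (3.4), $T$ is independent of the restriction of $\mathbb Z$ to $\mathcal T$. Le Cam's third lemma gives the same limit under $f_{n,t,0}$.

For $0<\tau<1$ let $F_\tau(u)=-\frac12\log(1-\tau u)-\frac12\tau u$. Since $A_s\le\mathrm{Id}$,

$$
\log Ee^{\tau T(s)}=\operatorname{tr}F_\tau(A_s)-\tfrac\tau2\big(\|S_s\|_{HS}^2-\|S_0\|_{HS}^2\big).
$$

This is bounded for bounded $s$. By Lemma 2 and the identity $w+a^2=2a$, it equals $\nu\{\Lambda(\tau)+o(1)\}$ as $s\to\infty$. Thus, for $0<\tau'<\tau_K$,

$$
Ee^{\tau'T(s)}\le Ce^{-cD_j},\qquad s\in J_j .
$$

Let $B_j$ be the $H^1(J_j)$ norm of $T(\cdot)$. By Step 3 and Fatou's lemma, $\|B_j\|_{L^q}\le C_qD_j$. The process is within 1 of its maximum over $J_j$ on an interval of length at least $c/(1+B_j^2)$. For $\tau<\tau'$, Hölder's inequality therefore gives

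$$
E\max_{J_j}e^{\tau T(s)}\le C\int_{J_j}E\{(1+B_j^2)e^{\tau T(s)}\}\,ds\le CD_j^2e^{-cD_j}.
$$

Summing over $j$ shows that $Ee^{\tau T}<\infty$.

Finally, $\hat L(\hat h_\lambda)-\hat L(\infty)\le\hat L(\hat h_0)1\{T_n>\lambda\}$. Under $f_{n,t,0}$ we have $\Delta=0$. So (3.2) and (3.3) bound $n\hat L(\hat h_0)$ by a variable bounded in every $L^q$, plus one tending to zero in $L^1$. Consequently

$$
\operatorname{Exc}(\hat f_{\hat h_\lambda})\le C_q\Pr(T\ge\lambda)^{1-1/q}.
$$

Markov's inequality with an exponent between $\tau$ and $\tau_K$, and a large $q$, give the stated bound. The same argument, with tightness of $T_n$, covers $\lambda_n\to\infty$. □

**PROOF OF THE LOWER BOUND IN THEOREM 3.** As in Pinsker (1980), we use a Gaussian prior. Its covariance is chosen to imitate the exponential tilting of the null law by $\tau_KT(s)$. Put

$$
\sigma=\frac{\tau_Kw}{1-\tau_Kw},\qquad \iota=\frac12\int\{\sigma-\log(1+\sigma)\}>0 .
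$$

Since $0\le w\le1$, $\sigma$ is a nonnegative Schwartz function. The identities $\tau_Kw\sigma=\sigma-\tau_Kw$ and $\Lambda(\tau_K)=0$ give

$$
\frac12\int(w\sigma-a^2)=\frac\iota{\tau_K}. \tag{A.11}
$$

*Step 1: the prior.* Fix $\alpha\in(0,\frac12)$. Choose $h=h(\varepsilon)$ in the grid so that

$$
\nu\iota\sim(1-2\alpha)\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .
$$

Consider the smooth functions supported in $I$ and orthogonal to 1 and $\mathcal T$. Their closure has codimension at most $p+1$ in $L^2(I,f_0)$. So they contain a finite-dimensional space $\mathcal E$ such that the compression $\Gamma$ of $C_h(\sigma)$ to $\mathcal E$ differs from $C_h(\sigma)$ by $O(1)$ in trace norm. By Lemma 2,

$$
\begin{gathered}
\operatorname{tr}\Gamma=\nu\!\int\!\sigma+o(\nu),\qquad \operatorname{tr}\Gamma^2=O(\nu),\qquad \operatorname{tr}(W_s\Gamma)=\nu\!\int\! w\sigma+o(\nu),\\
\tfrac12\operatorname{tr}\{\Gamma-\log(\mathrm{Id}+\Gamma)\}=\nu\iota+o(\nu).
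\end{gathered} \tag{A.12}
$$

The prior is $g\sim N(0,\Gamma)$ on $\mathcal E$. In the next two steps $\varepsilon$, $h$ and $\mathcal E$ are fixed while $n\to\infty$.

*Step 2: the risk at bandwidth $h$.* Let $v\in\mathcal T$ be the score in direction $t$. The family $f_{n,t,g}$, $g\in\mathcal E$, is locally asymptotically normal with score $v+g$. Under $f_0$, and so by contiguity under $f_{n,t,g}$, (A.6) gives

$$
nL(f_{n,t,g},\hat f_h)=\tfrac12\|\sqrt n\,\bar k_s-1_Iv-g\|^2+o_p(1),
$$

with $k_s$ computed at $f_0$. By the Hilbert space central limit theorem and Le Cam's third lemma, $\sqrt n\bar k_s$ converges under $f_{n,t,g}$ to a Gaussian element with mean $S_s(v+g)$ and covariance $S_sS_s^*$. Uniform integrability follows from (3.2). Since $S_sv=1_Iv$,

$$
nEL(f_{n,t,g},\hat f_h)\to\tfrac12\big\{\|g\|^2-\langle g,W_sg\rangle+\|S_s\|_{HS}^2\big\}. \tag{A.13}
$$

The same formula holds at $h=\infty$.

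*Step 3: the limit experiment.* Let $\operatorname{Exc}(\tilde f)\le\varepsilon$. The spaces $1_I\mathcal T$ and $\mathcal E$ are orthogonal. Define $\zeta_n$ in their sum by

$$
\langle\zeta_n,\phi\rangle=\sqrt n\int_I(\tilde f-f_0)\phi,\qquad\phi\in1_I\mathcal T\oplus\mathcal E .
$$

For $u<1$ we have the pointwise inequality

$$
f\log(f/\tilde f)-f+\tilde f\ge(\tilde f-f)u+f\{u+\log(1-u)\}.
$$

Indeed, the difference is the integrand of $L(f,(1-u)\tilde f)$. Taking $u=\phi/\sqrt n$ gives, for each $B<\infty$,

$$
nL(f_{n,t,g},\tilde f)\ge\sup_{\|\phi\|\le B}\big\{\langle\zeta_n-1_Iv-g,\phi\rangle-\tfrac12\|\phi\|^2\big\}-o(1), \tag{A.14}
$$

with a nonrandom error term.

In particular, $\zeta_n$ is tight under $f_0$. Along a subsequence it converges jointly with the normalized score sums, and hence in law under every $f_{n,t,g}$. By the asymptotic representation theorem [van der Vaart (1998), Theorem 7.10], these limits are the laws of one randomized statistic $\zeta=\zeta_{\mathcal T}+\zeta_{\mathcal E}$, based on an observation from $N(v+g,\mathrm{Id})$ on $\mathcal T\oplus\mathcal E$. Letting $B\to\infty$ in (A.14) gives, along the subsequence,

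$$
\liminf nEL(f_{n,t,g},\tilde f)\ge\tfrac12E_{v,g}\|\zeta_{\mathcal T}-1_Iv\|^2+\tfrac12E_{v,g}\|\zeta_{\mathcal E}-g\|^2. \tag{A.15}
$$

At $g=0$ the left side is at most $\frac12\|S_0\|_{HS}^2+\varepsilon$, for every $v$. A normal observation is minimax for its mean under quadratic loss, so

$$
\sup_vE_{v,0}\|\zeta_{\mathcal T}-1_Iv\|^2\ge\|S_0\|_{HS}^2 .
$$

We may therefore fix $v$ such that

$$
E_{v,0}\|\zeta_{\mathcal E}\|^2\le4\varepsilon. \tag{A.16}
$$

*Step 4: averaging over the prior.* Under the prior mixture, the $\mathcal E$-component of the observation has law $N(0,\mathrm{Id}+\Gamma)$. Let $\mathcal L$ be the log likelihood ratio of this mixture against $g=0$. Under the mixture, (A.12) shows that $\mathcal L$ has mean $\nu\iota+o(\nu)$ and variance $\frac12\operatorname{tr}\Gamma^2=O(\nu)$. By (A.16) and Chebyshev's inequality,

$$
\Pr\nolimits_{\rm mix}(\|\zeta_{\mathcal E}\|>1)\le\Pr\nolimits_{\rm mix}\{\mathcal L>(1-\alpha)\log(1/\varepsilon)\}+4\varepsilon^\alpha\to0
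$$

as $\varepsilon\to0$, uniformly over the estimator. Since $E\|g\|^4=O(\nu^2)$, it follows that

$$
E_{\rm mix}\|\zeta_{\mathcal E}-g\|^2\ge E_{\rm mix}\big[(\|g\|-1)_+^2\,1\{\|\zeta_{\mathcal E}\|\le1\}\big]=\operatorname{tr}\Gamma-o(\nu).
$$

For each $g$, the density $f_{n,t,g}$ eventually belongs to $\mathcal F$, and $h$ eventually belongs to $H_n$. So $\operatorname{Reg}_\delta(\tilde f)$ is at least the right side of (A.15) minus $1+\delta$ times the limit in (A.13). Averaging over $g$ and using (A.11) and (A.12),

$$
\begin{aligned}
\operatorname{Reg}_\delta(\tilde f)&\ge\tfrac12\operatorname{tr}\Gamma-\tfrac{1+\delta}2\big\{\operatorname{tr}\Gamma-\operatorname{tr}(W_s\Gamma)+\|S_s\|_{HS}^2\big\}-o(\nu)\\
&=\nu\iota\Big\{\frac1{\tau_K}-C_K\delta-o(1)\Big\},
\end{aligned}
$$

where $C_K=(2\iota)^{-1}\int\{(1-w)\sigma+a^2\}$. The error term does not depend on $\tilde f$. Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\alpha\to0$. □
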